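# An Exact Tail Condition for Equilibrium-Truthful, Asymptotically Second-Price NFT Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

The seller of an NFT can bid in her own auction, buy the token back, and list it again once she knows the real bids. Milionis, Hirsch, Arditi and Garimidi proposed a protocol intended to deter this while leaving the seller a $1-o(1)$ share of the second-price revenue. They assume i.i.d. values with a bounded inverse hazard rate.

We replace that sufficient condition by a necessary and sufficient one. Let the values be i.i.d. from an atomless distribution $F$ with finite mean, and let the protocol know $F$ and a lower bound $n$ on the number of bidders. An anonymous mechanism of their framework can be equilibrium-truthful and asymptotically second-price if and only if, for every $c>1$, $1-F(cx)=o(1-F(x))$ at the top of the support. Our protocol has one commit phase and one reveal phase, and withstands any combination of fake bids, withheld bids, defaults and relistings.

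We also determine, within absolute constants and for every such $F$ and every $n\ge2$, the least revenue loss attainable with a fee that depends on the price. Finally, for strongly regular distributions the tail condition remains necessary when reserve prices and lotteries are allowed.

## 1 Introduction

A smart contract cannot tell a bidder from the seller acting under another name. Cryptographic commitments stop the seller from reading the bids before she places her own, but they protect only a single auction. If one of her fake bids wins, she pays herself, keeps the NFT, and learns the highest real bid from the price. She can then list the NFT again and bid just below that amount.

Milionis, Hirsch, Arditi and Garimidi [MHAG22] identified this attack and proposed to counter it by removing a fee from every sale. They ask for a protocol that is *equilibrium-truthful* (neither side gains by deviating while the other is honest) and *asymptotically second-price* (the seller keeps a $1-o(1)$ share of the second-price revenue). Their main theorem asserts that one exists when the value distribution has a density $f$ with

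$$\sup_x \frac{1-F(x)}{f(x)}<\infty. \tag{1}$$

On an interval support, (1) forces the tail to be at most exponential. This leaves three questions.

1. For exactly which distributions does such a protocol exist?
2. How much revenue must be given up, and what is the right fee?
3. When fees fail, do other auction formats or stronger cryptography help?

We work in the framework of [MHAG22]. Since identities are pseudonyms, we require anonymity.

**Definition 1 (Mechanism).** For each number $N\ge2$ of bids, a *mechanism* maps a profile $b\in\mathbb R_{\ge0}^N$ measurably to a winner, payments $p_i(b)$, and removed amounts $r_i(b)$, with $0\le r_i\le p_i\le b_i$. The seller receives $\sum_i(p_i-r_i)$. Permuting a profile of distinct bids permutes the outcome. A *protocol* implements a mechanism if it produces this outcome whenever all $N$ identities follow its instructions.

Throughout, values are i.i.d. from an atomless distribution $D$ on $[0,\infty)$ with finite mean. A density is not needed. Let $F$ be the distribution function, let $q=1-F$, and let $a<\omega\le\infty$ be the endpoints of the support. We call $D$ *rapidly decaying* if

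$$\lim_{x\uparrow\omega}\frac{q(cx)}{q(x)}=0\qquad\text{for every }c>1. \tag{2}$$

Our main result, Theorem 3, says that **the desired protocols exist if and only if $D$ is rapidly decaying**. Condition (2) holds for every bounded support. It also follows from (1) on an interval support, since then $q(cx)/q(x)\le e^{-(c-1)x/A}$, where $A$ is the supremum in (1). It further holds for log-normal distributions and for Weibull distributions of shape below one, both of which violate (1). It fails for Pareto distributions.

The second question is governed by one function, the *base fee*

$$g(x)=q(x)\int_a^x\frac{dt}{q(t)}\quad(a<x<\omega),\qquad g(x)=0\ \text{ otherwise}. \tag{3}$$

Any price-dependent fee that deters the seller is at least $g$ at every price. For exponential and Pareto values, among others, $g$ itself suffices (Theorem 4). In general, with at least $n$ bidders, the least share of revenue that such a fee must remove lies between $\delta_n/37$ and $5\delta_n$, where

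$$\delta_n=\sup\{g(x)/x:\ q(x)\le 1/n\}. \tag{4}$$

As for the third question, our impossibility proofs use fake bidders who follow the protocol and learn only whether they won. Hiding more information therefore does not help (Theorem 1). For strongly regular distributions, reserve prices and lotteries do not help either (Theorem 2).

The protocol keeps the commit-and-reveal structure of [MHAG22] and adds three ideas.

1. The base fee exactly offsets what a single fake bid gains, whatever its size and whatever the number of bidders.
2. A small proportional surcharge stops the seller from using a second fake bid to buy the NFT back at a price where the base fee is low.
3. A penalty on the seller deters withholding and default, with a deposit that does not grow with the actual number of bidders.

### 1.1 Existing NFT Auction Mechanisms

The protocol of [MHAG22] uses a deposit of order $1/n$ and a proportional fee $\alpha x$ with $\alpha\to0$. Its analysis treats two attacks separately: fake bids that are withheld when they exceed all real bids, and a fake bid high enough to win for sure.

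A seller can also place a moderate fake bid, always open it, and relist if it happens to win. The proof of Theorem 4 shows that this is profitable against every vanishing proportional fee once $n$ is large, although the gain may be tiny. So a different fee is needed for exact truthfulness even under (1). Our proofs do not rely on the results of [MHAG22]. Our deposit, unlike theirs, does not tend to zero.

Two remarks on (1) help in comparing the statements.

- The log-normal distribution is listed in [MHAG22] as satisfying (1), but its inverse hazard rate grows like $x/\log x$.
- If the supremum in (1) runs over a support with gaps, then (1) does not imply (2). For example, spread mass $3\cdot4^{-k}$ uniformly on $[2^k,2^k+1]$ for each $k\ge1$. We therefore read (1) as a condition on an interval support, which is how the proof in [MHAG22] uses it.

### 1.2 Related Academic Work

Akbarpour and Li [AL20] introduced credible auctions, and Ferreira and Weinberg [FW20] obtained credibility from commitments and forfeitable deposits. Their approach was extended to general distributions with a bounded expected number of rounds [EFW22]. Over a public ledger it was extended to strongly regular distributions in two rounds [CFK23], and to matroids [GZ25]. Shill-proof formats are characterized in [KKR24, Shi24, Zen25]. These results concern one run of an auction. In particular, [CFK23] attains the optimal revenue for Pareto values, whereas Theorem 2 shows that relisting puts even the second-price revenue out of reach.

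Wang, Hidvégi and Whinston [WHW02] proposed earlier to deter shills by a commission, which the seller pays even when she wins her own item. They did so for English auctions that may be rerun. See also [GRDJ07, Lam13] on fees and costly shill bidding. Burning payments to deter fake bids is standard in transaction fee mechanism design [Rou21, CS23]. Work on limited commitment [MV97, LMSZ19] studies a seller who reoffers an unsold item to buyers who anticipate this. We are not aware of the characterization or the fee bounds below in any of these lines of work.

We use Myerson's payment identity [Mye81], and the known principle that anonymity and truthfulness single out the Vickrey rule [AS12]. For unbounded support, (2) is the classical condition of rapid variation, which characterizes the relative stability of sample maxima [Gne43].

## 2 Properties and Impossibility Results

There are $m\ge2$ real bidders with quasilinear utilities and ordered values $B_1\ge B_2\ge\cdots$. Write $\mu_m=\mathbb E[B_2]$. The seller knows $D$ and $m$. As in the definition of an asymptotically second-price auction in [MHAG22], the protocol knows only $D$ and a lower bound $n\le m$. Commitments are ideal (hiding, binding and non-malleable), messages cannot be censored, and gas fees are ignored.

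In each listing the seller may control any finite number of fake bidders. Their bids in the first listing are independent of the real values. She may see all real openings before deciding which fake bids to open, and a winning fake bidder may refuse to pay.

Whenever she recovers the NFT, she may list it in a fresh instance of the same protocol, using everything she has learned. She may do so any number of times. As in [MHAG22], the same bidders return with the same values, and every sale goes through the protocol. Her utility is her total net income over all identities and listings. The *honest* seller lists once and posts no fake bid.

**Definition 2.** A protocol is *equilibrium-truthful for $m$ bidders* if both conditions below hold.

1. When the bidders bid their values in every listing, no strategy gives the seller more expected utility than honesty.
2. Without fake bids, each bidder does best by following the protocol with her true value, whatever bids the others follow it with.

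It is *$n$-truthful* if this holds for every $m\ge n$.

**Definition 3.** Let $\lambda_m(\Pi)$ be defined by the honest seller's expected utility under $\Pi$ being $(1-\lambda_m(\Pi))\mu_m$. Put $\operatorname{loss}_n(\Pi)=\sup_{m\ge n}\lambda_m(\Pi)$. A sequence $(\Pi_n)$ is *asymptotically second-price* if $\limsup_n\operatorname{loss}_n(\Pi_n)\le0$.

For $N\ge2$ define

$$U(N)=\min\{x:q(x)\le1/N\},\qquad \eta_N=1-\frac{U(N)}{U(2N)}.$$

Since $D$ is atomless, $q(U(N))=1/N$ and $a<U(N)<\omega$.

**Theorem 1 (Slow tails force a loss).** *Let $\Pi$ be an $n$-truthful protocol that implements a mechanism as in Definition 1. For every $m\ge n$,*

$$\lambda_{2m}(\Pi)\ge\frac{\eta_{2m}}{175}\qquad\text{and}\qquad\lambda_{m+1}(\Pi)\ge\frac{\eta_{m+1}^2}{19000}.$$

*If there are such protocols $\Pi_n$ with $\lambda_{n+1}(\Pi_n)\to0$, then $D$ is rapidly decaying.*

The proof is in Appendix A. The removal rule may depend on all the bids and on their number. Some uncertainty about $m$ is needed, because a protocol that knew $m$ could simply count the bids. The theorem shows that an uncertainty of one bidder is enough.

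Definition 1 always awards the NFT and uses no randomness. A *generalized mechanism* may randomize and may leave the NFT unsold. It is anonymous in distribution, its payments and removed amounts are nonnegative, and a zero bid pays nothing. Condition 2 of Definition 2 is then required in expectation.

Call $D$ *strongly regular* if it has a positive density $f$ on $(a,\omega)$ and, for some $\alpha>0$, the virtual value $\varphi(x)=x-q(x)/f(x)$ satisfies $\varphi(y)-\varphi(x)\ge\alpha(y-x)$ whenever $a<x<y<\omega$.

**Theorem 2 (Reserves and lotteries).** *Let $D$ be strongly regular. If some asymptotically second-price sequence of $n$-truthful protocols implements generalized mechanisms, then $D$ is rapidly decaying.*

The proof is in Appendix B.

## 3 The Exact Condition and Our Proposed Protocol

A *fee protocol* is any protocol that implements the second-price auction and removes $G(p)$ when the price is $p$. Here $0\le G(p)\le p$, and $G$ has at most countably many discontinuities. Its rules on deposits and misbehavior are arbitrary. The protocol of [MHAG22] is a fee protocol, and so is ours.

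**Theorem 3 (Main theorem).** *Let $D$ be atomless with finite mean.*

1. *An asymptotically second-price sequence of $n$-truthful protocols, implementing mechanisms as in Definition 1, exists if and only if $D$ is rapidly decaying.*
2. *For every $n\ge2$, the fee protocol below is $n$-truthful and has $\operatorname{loss}_n\le5\delta_n$.*
3. *For every $n\ge2$, every $n$-truthful fee protocol has $\operatorname{loss}_n\ge\delta_n/37$.*

For many distributions we can identify the best fee exactly.

**Theorem 4 (The least fee).** *Every $n$-truthful fee protocol has $G(x)\ge g(x)$ for all $x$. If $g$ is nondecreasing and $2g(x)-x$ is bounded above, then some fee protocol with $G=g$ is equilibrium-truthful for every $m\ge2$.*

The protocol has three parameters:

- a continuous nondecreasing *payout* $H$ with $0\le H(x)\le x$, which gives the fee $G(x)=x-H(x)$;
- a continuous *charge* $w$ with $0\le w(x)\le x$;
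- a *deposit* $L\ge0$ with $w(x)-H(x)\le L$ for all $x$.

It runs as follows.

1. The seller transfers the NFT to the contract.
2. *Commit phase.* Each bidder posts a commitment to a bid and locks $L$.
3. *Reveal phase.* Bidders open their commitments, and the deposits of unopened commitments are removed. The highest opened bid wins, with ties broken arbitrarily. The price $p$ is the second-highest opened bid, or $0$ if there is only one. Losers who opened are refunded. If nobody opens, the NFT is returned.
4. The *penalty* $T$ is $0$ if every commitment is opened and the winner pays. Otherwise $T=(\max_b w(b)-L)^+$, where $b$ ranges over the opened bids.
5. If the winner pays $p$, she receives the NFT and her deposit. The seller receives $(H(p)-T)^+$, and the rest of $p$ is removed.
6. If the winner defaults, her deposit is removed. The seller may then reclaim the NFT by paying $T$, which is also removed.

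For Theorem 3, if $\delta_n\le1/2$, we take

$$G(x)=\frac{g(x)+2\delta_nx}{1+2\delta_n},\qquad w(x)=\frac{g(x)}{1+2\delta_n},\qquad L=\max_{x\le U(n)}g(x). \tag{5}$$

If $\delta_n>1/2$, the bound $5\delta_n$ exceeds one, and we take $H=w=0$ with any $L$.

The table shows the least possible $\operatorname{loss}_n$ in four cases. The calculations are in Appendix F.

| Distribution | Among fee protocols | Among all mechanisms of Definition 1 |
|---|---|---|
| Exponential | $\Theta(1/\log n)$ | $\Theta(1/\log n)$ |
| Log-normal | $\Theta(1/\sqrt{\log n})$ | $\Theta(1/\sqrt{\log n})$ |
| Pareto with index $k>1$ | exactly $1/(k+1)$ | $\Theta(1)$ |
| Uniform on $[0,1]$ | $\Theta((\log n)/n)$ | between $\Omega(1/n)$ and $O((\log n)/n)$ |

## 4 Protocol Analysis

Condition on the seller's randomness, and suppose she posts at least one fake bid in the first listing. Let $s\ge s'$ be her two highest fake bids there, with $s'=0$ if she posts only one. A commitment that she cannot open counts as a withheld bid of $0$. Almost surely no real value equals $s$ or $s'$. We write $\mathbb E[X;A]$ for $\mathbb E[X\mathbf 1_A]$.

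### 4.1 Fake Bids by the Seller

If $B_1>s$, a real bidder wins the first listing at a price of at most $\max\{B_2,s\}$. The seller's gain over the honest payout $H(B_2)$ is then at most

$$Y_s=\big(H(\min\{s,B_1\})-H(B_2)\big)^+.$$

**Lemma 5.** *If $q\,dH\le w\,dF$ as measures on $(a,\omega)$, then $\mathbb E[Y_s]\le\mathbb E[w(B_1);B_1<s]$ for all $s$ and all $m\ge2$. If the measures are equal, so are the expectations.*

*Proof.* We have $Y_s=\int_0^s\mathbf 1\{B_2\le x<B_1\}\,dH(x)$. The event in the integrand has probability $mF(x)^{m-1}q(x)$, which vanishes outside $(a,\omega)$. Hence

$$\mathbb E[Y_s]=\int_0^s mF^{m-1}q\,dH\le\int_0^s w\,mF^{m-1}\,dF=\mathbb E[w(B_1);B_1<s],$$

with equality if the measures agree. ∎

### 4.2 Repeated Auctions

If $B_1<s$, the seller may buy the NFT back, withhold some bids, or default. The next lemma covers all these choices and everything she does afterwards.

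**Lemma 6.** *If $B_1<s$, the seller's total utility is at most $H(B_1)-c$, where*

$$c=\min\big\{G(\max\{B_1,s'\}),\ K\big\},\qquad K=\max\{L,w(B_1)\}.$$

*Proof.* A listing won by a fake bidder gives the seller no positive net income. A listing won by a real bidder gives her at most $H(B_1)$ and ends the game. So all later listings together yield at most $H(B_1)$.

Suppose that in the first listing she opens every fake bid and pays. The price is $\max\{B_1,s'\}$ and she loses the fee at that price, so the bound holds.

Otherwise she loses at least one deposit. The bid $B_1$ is opened, so $L+T\ge K$. Also $-L\le H(B_1)-K$, because $H\ge0$ and $w-H\le L$. There are four cases.

- *A fake bidder wins and pays $p$.* Then $p\ge B_1\ge w(B_1)$, and the seller gets back at most $(p-T)^+$. The listing costs her at least $L+\min\{p,T\}\ge K$.
- *A fake bidder defaults and she reclaims the NFT.* The listing costs at least $L+T\ge K$.
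- *A fake bidder defaults and she abandons the NFT.* Her total utility is at most $-L$.
- *A real bidder wins.* Her total utility is at most $(H(B_1)-T)^+-L\le\max\{H(B_1)-K,-L\}$.

In each case her total utility is at most $H(B_1)-K$. ∎

**Corollary 7.** *The protocol is equilibrium-truthful for $m$ bidders if the following conditions hold.*

- **(C1)** *$q\,dH\le w\,dF$ on $(a,\omega)$.*
- **(C2)** *For each $s'\ge0$ there is $z\in[0,s']$ such that $w(x)\le G(\max\{x,s'\})$ for all $x\ge z$ and, if $F(z)>0$,*
$$\mathbb E[w(B_1)\mid B_1<z]\le\min\{G(s'),L\}.$$

*If $w=G$ is nondecreasing, (C2) holds with $z=0$.*

*Proof.* By Section 4.1 and Lemma 6, the seller's gain over honesty is at most $Y_s-c\,\mathbf 1\{B_1<s\}$.

On $\{z\le B_1<s\}$ we have $c\ge w(B_1)$. On $\{B_1<z\}$ we have $c\ge\min\{G(s'),L\}$, which is at least the conditional mean of $w(B_1)$ on that event. Thus $\mathbb E[c;B_1<s]\ge\mathbb E[w(B_1);B_1<s]$. By Lemma 5, her expected gain is nonpositive.

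Now consider a bidder with value $v$ whose highest competing bid is $M$. She cannot obtain the NFT for less than $M$, and she receives no money except her own deposits. Her utility is therefore at most $(v-M)^+$, which truthful bidding attains. ∎

**Remark.** Under (1) on an interval support, truthfulness requires no knowledge of $D$ beyond an upper bound $A$ on $q/f$. Take $G(x)=w(x)=A(1-e^{-x/A})$ and $L=A$. Then $qH'=qG/A\le Gf$, so Corollary 7 applies for every $m\ge2$. The fee is at most $A$, and the penalty is always zero.

### 4.3 The Base Fee

The fee (3) is chosen to make (C1) an equality. Write $h(x)=x-g(x)$. The following lemma is proved in Appendix C.

**Lemma 8.** *Let $m\ge n\ge2$.*

1. *The function $g$ is continuous and $0\le g(x)\le(x-a)^+$. The function $h$ is nondecreasing, and $q\,dh=g\,dF$ on $(a,\omega)$.*
2. *For all $x\ge0$, $g(x)\le\delta_nx\max\{1,nq(x)\}$.*
3. *For $a<z\le U(n)$, $\mathbb E[g(B_1)\mid B_1<z]\le g(z)+\delta_nz$.*
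4. *If $D$ is rapidly decaying, then $\delta_n\to0$.*

### 4.4 Final Proof of Theorem 3

*Part 2.* Write $\delta=\delta_n$. If $\delta>1/2$, Corollary 7 applies with $H=w=0$ and $z=0$, and the loss is $1\le5\delta$.

Let $\delta\le1/2$, and put $y=U(n)$ and $\theta=1/(1+2\delta)$. Then (5) reads

$$H=\theta h,\qquad w=\theta g,\qquad G(x)=\theta\,(g(x)+2\delta x).$$

These parameters meet the requirements of Section 3. Those on $H$ and $w$ follow from Lemma 8(1). For $x\le y$ we have $w(x)\le L$. For $x\ge y$ we have $w(x)-H(x)=\theta(2g(x)-x)\le0$.

Condition (C1) holds with equality by Lemma 8(1). For (C2), fix $m\ge n$ and $s'$, and take $z=\min\{s',y\}$.

- If $x\ge s'$, then $w(x)\le G(x)$.
- If $z\le x<s'$, then $z=y$, so $w(x)\le\theta\delta x\le G(s')$.
- Suppose $F(z)>0$. The conditional mean in (C2) is at most $L$, because $z\le y$. By Lemma 8(3) it is also at most $\theta(g(z)+\delta z)$. If $z=s'$, this is at most $G(s')$. If $z=y<s'$, it is at most $2\theta\delta y\le G(s')$.

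So the protocol is $n$-truthful.

For the revenue, Lemma 8(2) gives $G(x)\le3\delta x+\delta n\,xq(x)$. The variable $q(B_2)$ is the second smallest of $m$ independent uniforms, so its mean is $2/(m+1)$. It is a nonincreasing function of $B_2$, so its covariance with $B_2$ is nonpositive. Therefore

$$\mathbb E[G(B_2)]\le\Big(3+\frac{2n}{m+1}\Big)\delta\mu_m\le5\delta\mu_m.$$

*Part 1.* If $D$ is rapidly decaying, combine Part 2 with Lemma 8(4). The converse is Theorem 1.

*Part 3.* By Theorem 4, proved in Appendix D, every $n$-truthful fee protocol has $G\ge g$. Appendix E shows that $\sup_{m\ge n}\mathbb E[g(B_2)]/\mu_m\ge\delta_n/37$. ∎

## References

- [AL20] M. Akbarpour and S. Li. Credible auctions: A trilemma. *Econometrica* 88(2), 2020.
- [AS12] I. Ashlagi and S. Serizawa. Characterizing Vickrey allocation rule by anonymity. *Social Choice and Welfare* 38, 2012.
- [CFK23] T. Chitra, M. V. X. Ferreira and K. Kulkarni. Credible, optimal auctions via public broadcast. arXiv:2301.12532.
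- [CS23] H. Chung and E. Shi. Foundations of transaction fee mechanism design. SODA 2023.
- [EFW22] M. Essaidi, M. V. X. Ferreira and S. M. Weinberg. Credible, strategyproof, optimal, and bounded expected-round single-item auctions for all distributions. ITCS 2022.
- [FW20] M. V. X. Ferreira and S. M. Weinberg. Credible, truthful, and two-round (optimal) auctions via cryptographic commitments. EC 2020.
- [Gne43] B. Gnedenko. Sur la distribution limite du terme maximum d'une série aléatoire. *Annals of Mathematics* 44, 1943.
- [GRDJ07] E. H. Gerding, A. Rogers, R. K. Dash and N. R. Jennings. Sellers competing for buyers in online markets: Reserve prices, shill bids, and auction fees. IJCAI 2007.
- [GZ25] A. Ganesh and Q. Zhang. Truthful, credible, and optimal auctions for matroids via blockchains and commitments. arXiv:2507.04592.
- [KKR24] A. Komo, S. D. Kominers and T. Roughgarden. Shill-proof auctions. arXiv:2404.00475.
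- [Lam13] L. Lamy. "Upping the ante": How to design efficient auctions with entry? *RAND Journal of Economics* 44, 2013.
- [LMSZ19] Q. Liu, K. Mierendorff, X. Shi and W. Zhong. Auctions with limited commitment. *American Economic Review* 109, 2019.
- [MHAG22] J. Milionis, D. Hirsch, A. Arditi and P. Garimidi. A framework for single-item NFT auction mechanism design. arXiv:2209.11293.
- [MV97] R. P. McAfee and D. Vincent. Sequentially optimal auctions. *Games and Economic Behavior* 18, 1997.
- [Mye81] R. B. Myerson. Optimal auction design. *Mathematics of Operations Research* 6, 1981.
- [Rou21] T. Roughgarden. Transaction fee mechanism design. EC 2021.
- [Shi24] H. Shinozaki. Shill-proof rules in object allocation problems with money. Discussion paper HIAS-E-137, 2024.
- [WHW02] W. Wang, Z. Hidvégi and A. B. Whinston. Shill bidding in multi-round online auctions. HICSS 2002.
- [Zen25] H. Zeng. Identity-compatible auctions. arXiv:2511.00723.

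## A Proof of Theorem 1

We use Myerson's lemma [Mye81] in the following form. Suppose truthful bidding is optimal and a zero bid pays nothing. Then bidder $i$'s winning probability $\chi_i(z,v_{-i})$ is nondecreasing in $z$, and her truthful utility is

$$u_i(v)=\int_0^{v_i}\chi_i(z,v_{-i})\,dz. \tag{6}$$

**The mechanism is second-price.** Fix $N\ge n$ distinct bids, and suppose that $i$ wins although $b_i<b_j$. By monotonicity, $i$ wins when both $i$ and $j$ bid $b_j$. By anonymity, $j$ wins when their original bids are swapped. By monotonicity again, $j$ wins when both bid $b_j$, a contradiction.

So the highest bid wins. By (6), the winner pays the second-highest bid and the losers pay nothing. Write $r=\sum_ir_i$, and let $\Phi_N$ be its mean under $N$ i.i.d. bids. Then $\lambda_N=\Phi_N/\mu_N$.

**Order statistics.** Let $C_1\ge C_2\ge\cdots$ be $N\ge3$ ordered independent draws from $D$. Put $U=U(N)$ and $J=\int_U^\infty\binom N2q(t)^2\,dt$. A union bound gives $\Pr[C_2>t]\le\binom N2q(t)^2$. For $t\ge U$ we have $(1-q(t))^{N-2}\ge1/e$. Hence

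$$\mu_N\le U+J,\qquad \mathbb E[C_2-C_3;\,C_2>U]\ge\int_U^\infty\binom N2q^2(1-q)^{N-2}\,dt\ge\frac Je. \tag{7}$$

On $[U,U(2N)]$ we have $\binom N2q^2\ge(N-1)/(8N)\ge1/16$. Thus $J\ge(U(2N)-U)/16$, and

$$\frac J{U+J}\ge\frac{\eta_N}{16}. \tag{8}$$

**The attack.** With $m$ real bidders, the seller adds fake bidders who follow the protocol. If one of them wins, she relists once without fake bids. Let $C_1\ge C_2\ge\cdots$ now be all the bids of the first listing.

Her utility is what the real bidders pay, minus everything removed. They pay $C_2\ge B_2$ if a real bid is highest, and $B_2$ otherwise. The second listing, if it occurs, removes exactly what the honest listing would have removed.

Let $E$ be the event that the highest bid is real and the second highest is fake. On $E$ we have $B_2\le C_3$. Since the attack is unprofitable,

$$\mathbb E[\text{amount removed in the first listing}]\ge\mathbb E[C_2-C_3;\,E]. \tag{9}$$

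**First bound.** Draw $m$ fake bids independently from $D$, so that $N=2m$. The left side of (9) is $\Phi_N$. The event $E$ is independent of the ordered bids and has probability $m^2/(2m(2m-1))>1/4$. By (7) and (8), $\lambda_N\ge\eta_N/(64e)\ge\eta_N/175$.

**Second bound.** Let $N=m+1$. Draw one fake bid from $D$ conditioned to exceed $U=U(N)$. By anonymity we may give it a uniformly random position $i$. The pair $(b,i)$ then has density $\mathbf 1\{b_i>U\}$ with respect to $D^N$ times counting measure.

Let $Z$ count the bids above $U$. With expectations now taken under $D^N$, (9) becomes

$$\mathbb E[rZ]\ge\mathbb E[C_2-C_3;\,C_2>U]\ge J/e.$$

We have $\mathbb E[Z^2]\le2$. For $t\ge U$, a union bound over pairs gives

$$\mathbb E[Z^2;C_2>t]\le\binom N2q(t)^2\,\mathbb E[(2+Z')^2]\le10\binom N2q(t)^2,$$

where $Z'\sim\mathrm{Bin}(N-2,1/N)$. Integrating over $t$ gives $\mathbb E[C_2Z^2]\le2U+10J$. Since $0\le r\le C_2$, Cauchy–Schwarz yields

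$$(J/e)^2\le\mathbb E[r]\,\mathbb E[rZ^2]\le10\,\Phi_N\,(U+J).$$

By (7) and (8), $\lambda_N\ge\eta_N^2/(2560e^2)\ge\eta_N^2/19000$.

**Rapid decay.** If $\lambda_{n+1}(\Pi_n)\to0$, then $\eta_N\to0$. We show that $\eta_{2^k}\to0$ already implies (2). This is immediate if $\omega<\infty$, so let $\omega=\infty$.

Fix $c>1$ and $j\ge1$. For large $x$, choose $k$ with $U(2^k)\le x<U(2^{k+1})$, so that $q(x)>2^{-k-1}$. For large $k$ we have $U(2^{k+j})\le cU(2^k)\le cx$. Hence $q(cx)/q(x)\le2^{1-j}$. As $j$ was arbitrary, (2) follows. ∎

## B Proof of Theorem 2

We may assume $\omega=\infty$, so that $\mu_N\to\infty$. We first show that $\Pi_n$ behaves almost like a second-price auction on $N\in\{n,2n\}$ i.i.d. bids. We then apply the attack of Appendix A. All asymptotics are as $n\to\infty$.

**The allocation is nearly efficient.** For a profile $v$ of $N$ values, let $P(v)$ be the expected total payment. Let $\chi_0=1-\sum_{i\ge1}\chi_i$ be the probability of no sale, and let $W=\sum_{i\ge1}v_i\chi_i$. Put $\Lambda=\mathbb E[\varphi(B_1)^+]-\mathbb E[P]$. By (6) and Fubini's theorem,

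$$\Lambda=\mathbb E[\chi_0\varphi(B_1)^+]+\mathbb E\sum_{i\ge1}\chi_i\big(\varphi(B_1)^+-\varphi(v_i)\big)+\mathbb E\sum_{i\ge1}u_i(a,v_{-i}). \tag{10}$$

Every term is nonnegative. The same identity for the second-price auction gives $\mu_N=\mathbb E[\varphi(B_1)]$. Since $\varphi$ is increasing and $\varphi^-\le q/f$, we have $\mathbb E[\varphi(B_1)^-]\le\mathbb E[\varphi(v_1)^-]\le\mathbb E[v_1]$. Thus $\mathbb E[\varphi(B_1)^+]=\mu_N+O(1)$.

Let $\Phi_N\ge0$ be the expected removed amount. By assumption $\mathbb E[P]-\Phi_N\ge(1-o(1))\mu_N$. It follows that

$$\Lambda=o(\mu_N),\qquad\Phi_N=o(\mu_N),\qquad\mathbb E[P]=(1+o(1))\mu_N. \tag{11}$$

Fix $x^*>a$ with $\varphi(x^*)\ge0$. Strong regularity gives

$$B_1\le x^*+\varphi(B_1)^+/\alpha,\qquad B_1-v_i\le\big(\varphi(B_1)^+-\varphi(v_i)\big)/\alpha.$$

Together with (10), these imply

$$\mathbb E[B_1]=O(\mu_N),\qquad\mathbb E[\chi_0B_1]=o(\mu_N),\qquad\mathbb E[B_1-W]=o(\mu_N). \tag{12}$$

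**The payment is not much below the second price.** Fix $\varepsilon\in(0,1)$ and let $M_i=\max_{j\ne i}v_j$. Split

$$u_i(v)-u_i(a,v_{-i})=\int_a^{v_i}\chi_i(z,v_{-i})\,dz$$

into three ranges, and sum over $i$.

- The range $z>M_i$ contributes at most $B_1-B_2$.
- By monotonicity, the range $(1-\varepsilon)M_i\le z\le M_i$ contributes at most $\sum_i\varepsilon M_i\chi_i(v)\le\varepsilon B_1$.
- The range $z<(1-\varepsilon)M_i$ has expected contribution
$$\mathbb E\sum_i\frac{q(v_i)}{f(v_i)}\,\chi_i(v)\,\mathbf 1\{v_i<(1-\varepsilon)M_i\}.$$
On the indicated event,
$$\frac{q(v_i)}{f(v_i)}=v_i-\varphi(v_i)\le\frac{B_1-v_i}{\varepsilon}+\varphi(B_1)^+-\varphi(v_i).$$
By (10), this expected contribution is at most $(1+1/(\alpha\varepsilon))\Lambda$.

Since $P=W-\sum_iu_i$ and $\mathbb E\sum_iu_i(a,v_{-i})\le\Lambda$, we obtain

$$\mathbb E[(B_2-P)^+]\le\mathbb E[B_1-W]+\varepsilon\,\mathbb E[B_1]+\Big(2+\frac1{\alpha\varepsilon}\Big)\Lambda.$$

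Divide by $\mu_N$, let $n\to\infty$, and then let $\varepsilon\to0$. This gives

$$\mathbb E[(B_2-P)^+]=o(\mu_N). \tag{13}$$

**The attack.** With $n$ real bidders, the seller adds $n$ fake bids drawn independently from $D$. If a fake bid wins, she relists honestly. Write $B_j$ for the ordered real bids and $C_j$ for all $2n$ ordered bids. Let $R$ and $S$ be the events that the first listing is won by a real bidder and by a fake bidder, respectively. Since $\mu_n\le\mu_{2n}$, every error term above is $o(\mu_{2n})$.

By symmetry, the real bidders pay half of the expected total in the first listing. By (11), this is $\mu_{2n}/2-o(\mu_{2n})$ or more. Symmetry also gives $\mathbb E[C_2;R]\le\mu_{2n}/2$.

In the second listing they pay at least $\mathbb E[B_2;S]-o(\mu_{2n})$, by (13). The removed amounts total $o(\mu_{2n})$ in expectation. So the attack earns at least

$$\mathbb E[C_2;R]+\mathbb E[B_2;S]-o(\mu_{2n}).$$

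By (11), honesty earns at most $\mu_n+o(\mu_{2n})$. By (12) with $N=2n$, we have $\mu_n=\mathbb E[B_2;R\cup S]+o(\mu_{2n})$. Since the attack is unprofitable,

$$\mathbb E[C_2-B_2;R]=o(\mu_{2n}).$$

By anonymity, we may first run the mechanism and then choose a uniformly random half of the bidders to be real. Given a winner, pick one of the two highest bidders other than the winner. With probability above $1/4$, the winner is real and the picked bidder is fake, and then $B_2\le C_3$. Using (12) once more,

$$\mathbb E[C_2-B_2;R]\ge\tfrac14\,\mathbb E[C_2-C_3;R\cup S]\ge\tfrac14\,\mathbb E[C_2-C_3]-o(\mu_{2n}).$$

Hence $\mathbb E[C_2-C_3]=o(\mu_{2n})$. By (7) and (8), $\eta_{2n}\to0$, and the last step of Appendix A gives (2). ∎

## C Proof of Lemma 8

Put $I(x)=\int_a^xdt/q(t)$, so that $g=qI$ on $(a,\omega)$.

*Part 1.* The integrand in $g(x)=\int_a^x\frac{q(x)}{q(t)}\,dt$ lies in $[0,1]$, which gives the bounds on $g$. If $\omega<\infty$, dominated convergence gives $g(x)\to0$ as $x\uparrow\omega$. Hence $g$ is continuous everywhere.

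On $(a,\omega)$ the product rule gives $dg=dx-I\,dF$. Thus $dh=I\,dF\ge0$ and $q\,dh=g\,dF$. Outside this interval $h(x)=x$.

*Part 2.* For $x\le a$ or $x\ge U(n)$, the claim follows from the definitions. On $(a,\omega)$, the ratio $I(x)/x$ is the average over $[0,x]$ of the nondecreasing function $\mathbf 1\{t>a\}/q(t)$. So it is nondecreasing. For $a<x\le U(n)$ this gives

$$\frac{I(x)}x\le\frac{I(U(n))}{U(n)}=\frac{n\,g(U(n))}{U(n)}\le n\delta_n. \tag{14}$$

Multiplying by $xq(x)$ proves the claim.

*Part 3.* Given $B_1<z$, the variable $F(B_1)$ is the maximum of $m$ independent uniforms on $[0,F(z)]$. Since $I$ is increasing,

$$\mathbb E[g(B_1)\mid B_1<z]\le I(z)\Big(q(z)+\frac{F(z)}{m+1}\Big)\le g(z)+\frac{I(z)}n.$$

Now apply (14).

*Part 4.* For $c>1$, splitting the integral at $x/c$ gives

$$\frac{g(x)}x\le1-\frac1c+\frac{q(x)}{q(x/c)}\qquad(a<x<\omega).$$

The last term tends to $0$ as $x\uparrow\omega$. For $\omega=\infty$ this is (2). For $\omega<\infty$ it holds because $q(x)\to0$ while $q(x/c)\ge q(\omega/c)>0$. Letting $c\downarrow1$ shows that $g(x)/x\to0$. Since $U(n)\uparrow\omega$, we get $\delta_n\to0$. ∎

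## D Proof of Theorem 4

For the second assertion, take $H=h$, $w=G=g$, and any $L\ge0$ with $L\ge\sup_x(2g(x)-x)$. Lemma 8(1) and Corollary 7 give the claim.

For the first assertion, take any $n$-truthful fee protocol and write $H(x)=x-G(x)$. Fix $s_0\in(a,\omega)$, and choose $m\ge n$ with $F(s_0)\le(m-1)/(m+1)$.

For $s\in(a,s_0]$, the seller can post the single fake bid $s$ and follow the protocol. If it wins, the price tells her $B_1$, and she relists with the fake bid $(1-\varepsilon)B_1$. Almost surely $H$ is continuous at $B_1$. By bounded convergence as $\varepsilon\to0$, truthfulness implies

$$\mathbb E[H(s)-H(B_2);\,B_2<s<B_1]+\mathbb E[H(B_1)-G(B_1)-H(B_2);\,B_1<s]\le0.$$

By Lemmas 5 and 8(1), the left side equals zero when $(H,G)$ is replaced by $(h,g)$. Subtract the two expressions, and put $d=H-h=g-G$:

$$d(s)\Pr[B_2<s<B_1]\le\mathbb E[d(B_2);B_2<s]-2\,\mathbb E[d(B_1);B_1<s].$$

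The laws of $B_1$ and $B_2$ are $mF^{m-1}\,dF$ and $m(m-1)F^{m-2}q\,dF$. Therefore

$$d(s)F(s)^{m-1}q(s)\le\int_a^sd(x)\,F(x)^{m-2}\big[(m-1)-(m+1)F(x)\big]\,dF(x).$$

By the choice of $m$, the weight multiplying $d(x)$ is nonnegative. Its integral is $F(s)^{m-1}(q(s)-F(s)/m)$.

Suppose that $M=\sup_{(a,s_0]}d$ is positive. It is finite, because $d\le g$. The last inequality gives

$$d(s)\le M\Big(1-\frac{F(s)}m\Big)\qquad(a<s\le s_0).$$

For $s>a+M/2$, this bounds $d(s)$ uniformly away from $M$, since $F(a+M/2)>0$. For $s\le a+M/2$ we have $d(s)\le g(s)\le M/2$. This contradicts the definition of $M$.

So $G\ge g$ on $(a,s_0]$, and hence on $(a,\omega)$. Elsewhere $g=0$. ∎

## E Proof of Theorem 3, Part 3

Fix $x\in[U(n),\omega)$ and let $m=\lfloor1/q(x)\rfloor$. Then $m\ge n$ and $q(x)\le1/m$. Moreover,

$$m(m-1)q(x)^2\ge\frac{m(m-1)}{(m+1)^2}\ge\frac29.$$

The variable $q(B_2)$ has density $m(m-1)u(1-u)^{m-2}$, and $(1-u)^{m-2}\ge1/e$ for $u\le q(x)$. By Fubini's theorem,

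$$\mathbb E[g(B_2)]=\int_a^\omega\frac{\mathbb E[q(B_2);B_2>t]}{q(t)}\,dt\ge\frac{m(m-1)}{3e}\int_a^\omega\frac{\min\{q(t),q(x)\}^3}{q(t)}\,dt.$$

Put $J_x=\int_x^\infty\binom m2q(t)^2\,dt$. Splitting the last integral at $x$ gives

$$\mathbb E[g(B_2)]\ge\frac2{27e}\,g(x)+\frac2{3e}\,J_x.$$

Also $\mu_m\le x+J_x$ and $g(x)\le x$. Hence

$$\frac{\mathbb E[g(B_2)]}{\mu_m}\ge\frac2{27e}\cdot\frac{g(x)+J_x}{x+J_x}\ge\frac1{37}\cdot\frac{g(x)}x.$$

Taking the supremum over $x$ completes the proof. ∎

## F Calculations for the Examples

In each case Theorem 3 or 4 gives the entry for fee protocols. Theorem 1 gives $\operatorname{loss}_n\ge\eta_{2n}/175$ for all mechanisms of Definition 1. Rescaling the values changes neither $\delta_n$ nor $\eta_N$.

**Exponential.** For $q(x)=e^{-x}$ we have $g(x)=1-e^{-x}$ and $U(N)=\ln N$. So $\delta_n=(1-1/n)/\ln n$ and $\eta_{2n}=\ln2/\ln(4n)$.

**Log-normal.** Let $v=e^{\sigma Z}$ with $Z$ standard normal. The hazard rate of $Z$ at $t$ is at least $t^+$, and it is at most $t+1$ when $t\ge0$. For $x=e^{\sigma z}$ with $z>0$,

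$$\frac{g(x)}x=\int_0^\infty\sigma e^{-\sigma u}\frac{\Pr[Z>z]}{\Pr[Z>z-u]}\,du\le\int_0^\infty\sigma e^{-\sigma u}e^{-z\min\{u,z\}/2}\,du\le\frac{2\sigma}z+e^{-z^2/2}.$$

Write $U(N)=e^{\sigma z_N}$. Then $z_N\sim\sqrt{2\ln N}$ and $z_{2N}-z_N\ge\ln2/(z_{2N}+1)$. Thus $\delta_n=O(1/\sqrt{\log n})$ and $\eta_{2n}=\Omega(1/\sqrt{\log n})$.

**Pareto.** For $q(x)=x^{-k}$ on $[1,\infty)$ we have $g(x)=(x-x^{-k})/(k+1)$ there. This is nondecreasing and at most $x/2$, so by Theorem 4 it is the least fee. Its $\lambda_m$ is at most $1/(k+1)$ and tends to that value as $m\to\infty$. Also $\eta_N=1-2^{-1/k}$ for every $N$.

**Uniform.** For $q(x)=1-x$ we have $g=q\ln(1/q)$. So $\delta_n=\ln n/(n-1)$ and $\eta_{2n}=1/(4n-1)$.
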